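# The sample complexity of online PCA from random entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entries of a symmetric $d\times d$ matrix are revealed at uniformly random positions, and we know a vector whose overlap with a leading eigenvector is at least $1/p$. We show that a stochastic gradient method with random complex weights reaches expected error $\varepsilon$ after $O(d^2\varepsilon^{-2}\log p)$ samples, with no eigengap assumption. We also prove that no algorithm with nearly linear memory does better, for $p\le\sqrt d$ and $\varepsilon$ down to a negative power of $d$, although the entries are observed without noise.

## 1 Introduction

### 1.1 Background

When a matrix is too large to store, its first principal component must be computed from a stream. The usual tool is the projected stochastic gradient method, or Oja's algorithm [14], which keeps one vector in memory. Near-optimal rates are known under an eigengap [12] and, without a gap, for rank-one positive semidefinite samples [1]. Shamir [16] gave a gap-free analysis from a fixed starting point, at a cost polynomial in the inverse overlap $p$.

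Chrétien, Guyeux and Ho [5] adapted Shamir's approach to the case where each sample is a single entry of the matrix. Their bound is also polynomial in $p$, and it concerns a quadratic form in the unnormalised iterate. The best guarantee we know for this model follows from the recent work of Gu, Kumar, Tian and Yang [10] on general matrix samples. It gives $d^2\varepsilon^{-2}$ samples up to polylogarithmic factors, from a random start. For adversarial bounded positive semidefinite gains, Buzaglo, Garber, Hazan and Shamir [4] obtain regret $O(\sqrt{T\log d\log T})$, again from a random start.

Statistical lower bounds such as those of [1, 10] do not apply to exact entries, since $O(d^2\log d)$ samples reveal the whole matrix. Any further cost must come from limited memory. This is the random-query model of Raz and Zhan [15], in which time–space lower bounds for Boolean functions have been studied [6, 8, 15].

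### 1.2 Our contribution

We determine the sample complexity of the problem of [5] up to a constant factor, in the range of Corollary 3.

- From any start with overlap $1/p$, the last iterate of a modified stochastic gradient method has expected error $\varepsilon$ after $O(d^2\varepsilon^{-2}\log p)$ samples. The dependence on $p$ is logarithmic instead of polynomial, and no factor $\log d$ or $\log(1/\varepsilon)$ appears.
- We prove a matching lower bound, including the factor $\log p$, for all algorithms using somewhat fewer than $\varepsilon^6d^{3/2}$ bits. Memory between this size and $d^2$ is not covered.

Several ingredients come from earlier work. Mini-batch power iterations are analysed in [11], the logarithm of the overlap is the potential in [7], and complex step sizes appear with Jensen's formula in the analysis of [4]. Here the algorithm itself is complex, and its weights make the sampling noise almost rotation invariant. The moving comparator that handles the last iterate is from [19, 13]. The lower bound uses Hellinger arguments in the style of [3], the passage from Fisher information to mutual information as in [2], and the idea from [17] that information about a spike grows at most geometrically.

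### 1.3 Organisation of the paper

Section 2 states the algorithm and the theorems, which are proved in Sections 3 and 4. Section 5 deals with running time and finite precision. Four technical lemmæ are postponed to Appendix A.

## 2 Main results

Throughout, $A\in\mathbb R^{d\times d}$ is symmetric with $\|A\|\le1$, eigenvalues $s_1\ge\dots\ge s_d$ and real orthonormal eigenvectors $v_1,\dots,v_d$. A *sample* is a triple $(i,j,A_{ij})$ with $(i,j)$ uniform on $\{1,\dots,d\}^2$. Samples are independent. For a unit vector $w$, put
$$\operatorname{err}(w)=s_1-w^*Aw .$$
The pair $(A,w_0)$ is *$p$-admissible* if $\|w_0\|=1$ and $|\langle w_0,v\rangle|\ge1/p$ for some unit leading eigenvector $v$, which we take as $v_1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 A stochastic gradient algorithm with complex weights

A *weight* is a variable $\xi=re^{\mathrm i\varphi}$ with $r$ and $\varphi$ independent. The angle has density $(1+\cos\varphi)/2\pi$, and $r$ equals $3$ or $-6$ with probabilities $8/9$ and $1/9$. Then
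$$\mathbb E\xi=1,\qquad \mathbb E\xi^2=\mathbb E\xi^3=\mathbb E\,\xi|\xi|^2=0,\qquad \mathbb E|\xi|^2=12. \tag{1}$$
A *shift* is a variable $z=30+\omega$, where $\omega$ has a fixed $C^\infty$ rotation-invariant density supported in the unit disc of $\mathbb C$.

Fix integers $N,K\ge1$ and let $K_t=\lceil K\sqrt{N/(N-t+1)}\rceil$. Round $t=1,\dots,N$ reads $K_td^2$ new samples, draws independent weights $\xi_r$ and a shift $z_t$, and sets
$$\widehat A_t=\frac1{K_t}\sum_{r=1}^{K_td^2}\xi_rA_{i_rj_r}e_{i_r}e_{j_r}^*,\qquad u_t=(z_tI+\widehat A_t)w_{t-1},\qquad w_t=\frac{u_t}{\|u_t\|}. \tag{2}$$
Up to a phase, this is a projected gradient step with learning rate $1/z_t$. Since $z_t$ has a density, $u_t\neq0$ almost surely.

The output $\widehat w$ is the normalised real part of $w_N$ with probability $\|\operatorname{Re}w_N\|^2$, and the normalised imaginary part otherwise. It is a real unit vector, and $\mathbb E\operatorname{err}(\widehat w)=\mathbb E\operatorname{err}(w_N)$.

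### 2.2 Main theorems

**Theorem 1.** *Let $(A,w_0)$ be $p$-admissible. Algorithm (2) reads at most $3KNd^2$ samples, and*
$$\mathbb E\operatorname{err}(\widehat w)\le\frac{31\log p}{N}+\frac CK .$$
*Hence, for $p\ge2$ and $0<\varepsilon<1$, expected error $\varepsilon$ is reached with $Cd^2\varepsilon^{-2}\log p$ samples. If $w_0$ is uniform on the sphere, the same holds with $1+\frac12\log d$ in place of $\log p$.*

An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$. Each update is an arbitrary function of the state, the new sample, the time, $w_0$ and a random seed. After $T$ samples it outputs a real unit vector determined by the state, $w_0$ and the seed. Only the state counts as memory.

**Theorem 2.** *There are absolute constants $c,C,p_0>0$ with the following property. Suppose that $0<\varepsilon\le c$, $p\ge p_0$,*
$$d\le S\le\varepsilon^6d^{3/2}p^{-8},\qquad T\le c\,d^2\varepsilon^{-2}\log p .$$
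*Then for every $S$-bit algorithm reading $T$ samples there is a $p$-admissible pair on which its output satisfies $\mathbb P(\operatorname{err}\le\varepsilon)\le C/p$.*

**Corollary 3.** *Fix $\vartheta\in(0,1/2)$ and let $d$ be large enough. Suppose that $\varepsilon\le c$, $C\le p\le\sqrt d$ and*
$$Cd\,\varepsilon^{-1}\log^2d\le S\le\varepsilon^6d^{3/2-\vartheta}.$$
*The least number of samples with which an $S$-bit algorithm achieves expected error $\varepsilon$ on all $p$-admissible pairs is $\Theta_\vartheta(d^2\varepsilon^{-2}\log p)$. If no starting vector is supplied, it is $\Theta_\vartheta(d^2\varepsilon^{-2}\log d)$.*

For $\vartheta<1/30$, this range of $S$ is nonempty whenever $\varepsilon\ge d^{-1/15}$.

We now compare with [5]. Let $u_T$ be the unnormalised iterate of the plain method with step $\eta=\varepsilon/(4pd^2)$. Theorem 1 of [5] asserts that $\mathbb E\,u_T^*((1-\varepsilon)I-A)u_T$ is negative once $T$ exceeds a threshold of order $d^2\varepsilon^{-1}(p^2+p\log(p/\varepsilon))$.

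That dependence on $\varepsilon$ needs correcting. Take $d=p=2$, $A=\operatorname{diag}(1,1-3\varepsilon)$ with $\varepsilon\le1/3$, and $w_0=(1,1)/\sqrt2$. The expectation equals $\frac\varepsilon2(2a_2^T-a_1^T)$, where $a_j=1+2\eta s_j+4\eta^2s_j^2$. As $a_1/a_2\le1+7\varepsilon^2/32$, it is positive for all $T\le3\varepsilon^{-2}$.

Theorem 2 shows that no other small-memory method avoids the factor $\varepsilon^{-2}$. Under the hypothesis of [5], Theorem 1 attains this factor, replaces $p^2$ by $\log p$, and controls the error of the vector actually returned.

## 3 Proof of Theorem 1

Let $\mu_t=(|v_j^*w_t|^2)_{j\le d}$. For a probability vector $\nu$, put $f(\nu)=\sum_j\nu_j\log(30+s_j)$. The proof rests on one recurrence.

**Lemma 1.** *Let $\nu$ be a probability vector determined before round $t$, with $\mathbb E\,\mathrm{KL}(\nu\|\mu_{t-1})<\infty$. Then*
$$\mathbb E\,\mathrm{KL}(\nu\|\mu_t)\le\mathbb E\,\mathrm{KL}(\nu\|\mu_{t-1})+2\,\mathbb E[f(\mu_t)-f(\nu)]+C/K_t .$$

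*Proof.* We have
$$\mathrm{KL}(\nu\|\mu_t)-\mathrm{KL}(\nu\|\mu_{t-1})=2\log\|u_t\|-2\sum_{j:\nu_j>0}\nu_j\log\Big|\frac{v_j^*u_t}{v_j^*w_{t-1}}\Big| .$$
Condition on the past, and apply Lemma 4 to the sum and Lemma 5 to the first term. ∎

Put $\gamma_t=1/(N-t+1)$ for $t\le N$, and $\gamma_{N+1}=0$. Let $\nu_0$ be the point mass at $1$, and define
$$\nu_t=(1-\gamma_t)\nu_{t-1}+\gamma_t\mu_t,\qquad \Phi_t=\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t).$$
Then $\Phi_0\le2\log p$ and $\nu_N=\mu_N$. By convexity, $\Phi_t\le(1-\gamma_t)\,\mathbb E\,\mathrm{KL}(\nu_{t-1}\|\mu_t)$. Moreover $\gamma_{t+1}(1-\gamma_t)\le\gamma_t$. Lemma 1 and the linearity of $f$ therefore give
$$\gamma_{t+1}\Phi_t-\gamma_t\Phi_{t-1}\le2\,\mathbb E[f(\nu_t)-f(\nu_{t-1})]+C\gamma_t/K_t .$$
Sum over $t$. Since $\sum_t\gamma_t/K_t\le(K\sqrt N)^{-1}\sum_{r\le N}r^{-1/2}\le2/K$, we obtain
$$\log(30+s_1)-\mathbb Ef(\mu_N)\le\frac{\log p}N+\frac CK .$$
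The left side is at least $\mathbb E\operatorname{err}(w_N)/31$, which proves the error bound. The number of samples is $d^2\sum_tK_t\le d^2(2KN+N)$.

For a uniform start, condition on $w_0$ and use $\mathbb E\log(1/|v_1^*w_0|)\le1+\frac12\log d$. This follows on writing $w_0=g/\|g\|$ with $g$ standard Gaussian, because $\mathbb E\log|g_1|\ge-1$. ∎

## 4 Proof of Theorem 2

We split every entry of a spiked sign matrix into two large summands, placed at different positions of $A$. A small memory can pair up only a few of these summands. The others act on the algorithm like noisy observations.

The hypotheses imply $\varepsilon^{-6}p^8\le\sqrt d$. Hence $n=\lfloor d/2\rfloor$ is as large as we need once $p_0$ is large.

### 4.1 The hard instance

Let $m=\lfloor1/(54\varepsilon)\rfloor$ and $\rho=24C_0/\sqrt n\le1/2$, with $C_0$ specified below. Draw $\sigma$ uniformly from $[-1,1]^n$. Given $\sigma$, draw independently for each pair $e=\{i,j\}$, $i\ne j$:

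- a sign $g_e\in\{\pm1\}$ with mean $\theta_e=\rho\sigma_i\sigma_j$;
- an independent integer $x_e$ with law $\pi(x)\propto(m-|x|)_+^2$.

Put $y_e=g_e-x_e$, $a_e=(x_e,y_e)$ and $a=(a_e)_e$. Let $G,X,Y$ be the corresponding symmetric matrices with zero diagonal. Define
$$A=\frac1{2L}\begin{pmatrix}X&Y+LI\\ Y+LI&X\end{pmatrix},\qquad L=27C_0m\sqrt n .$$
Let $h=12\sigma/p+\psi$ with an independent $\psi\sim N(0,I_n)$, and let $w_0=(h,h)/(\sqrt2\|h\|)$. For odd $d$, pad $A$ and $w_0$ with zeros.

A symmetric matrix whose upper entries are independent, centred and bounded by $1$ has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$ [18, Corollary 4.4.8]. So there is an absolute constant $C_0$, valid for every $\rho\le1/2$, such that with probability at least $1-C/n$,
$$\|\sigma\|^2\ge n/4,\qquad\|G-\rho\sigma\sigma^*\|\le C_0\sqrt n,\qquad\|X\|\le C_0m\sqrt n. \tag{3}$$

Assume (3). The matrix $A$ acts as $(G+LI)/2L$ on vectors $(u,u)$, and as $(2X-G-LI)/2L\preceq0$ on vectors $(u,-u)$. Thus $\|A\|\le1$ and $s_1=\frac12+\lambda_{\max}(G)/2L$, where $\lambda_{\max}(G)\ge5C_0\sqrt n$.

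Let $w$ be a unit vector with component $(u,u)/\sqrt2$ in the first subspace. Then $w^*Aw\le\frac12+u^*Gu/2L$. Since $2L\varepsilon\le C_0\sqrt n$,
$$\operatorname{err}(w)\le\varepsilon\ \Longrightarrow\ u^*Gu\ge4C_0\sqrt n\ \Longrightarrow\ \langle u,\sigma\rangle^2\ge n/8. \tag{4}$$

Apply (4) to a leading eigenvector, chosen independently of $\psi$. Outside an event of probability $Cp^2/n$, we have $|\langle u,\psi\rangle|\le2\sqrt n/p$ and $\|h\|\le2\sqrt n$. Then $|\langle u,h\rangle|/\|h\|\ge1/p$. Consequently the event $\mathcal G$ that (3) holds and $(A,w_0)$ is $p$-admissible has probability at least $1/2$.

### 4.2 Reduction to rounds

Fix the seed. For a constant $c_1\le1$ to be chosen last, set
$$k=\lceil c_1m^2\log p\rceil,\quad\alpha=\frac1{\lceil kp^4\rceil},\quad q=\frac k\alpha,\quad\beta=p^{-2},\quad\delta=p^{-2}\log p .$$
The hypotheses on $S$ give, with constants independent of $c_1$,
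$$(k+m^2)p^2\le C\sqrt n,\qquad kqS\le Cn^{3/2}p^{-4}\log^3p. \tag{5}$$

Cut the stream into $q$ rounds whose lengths are independent Poisson variables of mean $-\frac{d^2}4\log(1-\alpha)$. Freeze the algorithm after $T$ samples. If $c$ is small relative to $c_1$, the total mean length is at least $kd^2/4\ge2T$. The algorithm then finishes with probability at least $1-C/d^2$.

Let $M_t$ consist of the state and the sample counter, capped at $T$, after round $t$. It has at most $2S$ bits. Write $\tau_t=(h,M_1,\dots,M_t)$.

Each of $x_e,y_e$ occupies four positions of $A$, and the remaining entries are deterministic. Let $J_{t,e}\in\{\emptyset,\mathrm x,\mathrm y,\mathrm{xy}\}$ record which of the two values are seen in round $t$. These *patterns* are i.i.d. and independent of $(\sigma,a,h)$, with law
$$P_\emptyset=(1-\alpha)^2,\qquad P_{\mathrm x}=P_{\mathrm y}=\alpha(1-\alpha),\qquad P_{\mathrm{xy}}=\alpha^2 .$$
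The state $M_t$ is generated from $h$, $M_{t-1}$, the patterns of round $t$ and the values seen, using fresh randomness for the order and multiplicities of the samples.

The score of $a_e$ with respect to $\theta_e$ is $\ell_e=g_e/(1+\theta_eg_e)$. Write $\pi_\pm(y)=\pi(\pm1-y)$ and $b=(\pi_+-\pi_-)/(\pi_++\pi_-)$. Direct computation gives
$$|\ell_e|\le2,\qquad\mathbb E[\ell_e\mid x_e,\sigma]=0,\qquad \tilde b_e:=\mathbb E[\ell_e\mid y_e,\sigma]=\frac{b(y_e)}{1+\theta_eb(y_e)}. \tag{6}$$
The function $\sqrt\pi$ is $Cm^{-3/2}$-Lipschitz and is supported on fewer than $2m$ points. Hence
$$\mathbb E[b(y_e)^2\mid\sigma]\le\sum_y\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le2\sum_y(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\frac C{m^2}. \tag{7}$$

For $J\ne\emptyset$, let
$$\phi^J_{t,e}=\mathbf 1\{J_{t,e}=J\}-\frac{P_J}{P_\emptyset}\mathbf 1\{J_{t,e}=\emptyset\}.$$
This variable is centred, is bounded by $1$, and has variance at most $2P_J$. For a given $t$, define
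$$\chi_e=\sum_{r\le t}\big(\tilde b_e\,\phi^{\mathrm y}_{r,e}+\ell_e\,\phi^{\mathrm{xy}}_{r,e}\big). \tag{8}$$
Lemma 6 shows that $\chi_e$ can replace $\ell_e$ in conditional expectations given $\tau_t$, with a small total error.

### 4.3 A recurrence for the information

Let $Z_t$ be the symmetric matrix with zero diagonal and entries $b(y_e)\phi^{\mathrm y}_{t,e}$. Put
$$V_t=\mathbb E\,\big\|\mathbb E[Z_t\mid\tau_t,a,\sigma]\,\sigma\big\|^2,\qquad W_t=\delta+n^{-2}\sum_{r\le t}V_r .$$
Let $B$ contain each pair independently with probability $\beta$, independently of the instance and of the first $t$ rounds. Set $O_t=(\tau_t,B,(a_e)_{e\in B})$.

**Lemma 2.** *For $0\le t\le q$, the mutual information satisfies $I(\sigma;O_t)\le CnW_t$.*

*Proof.* The Gaussian logarithmic Sobolev inequality [9] states that $\operatorname{Ent}(F)\le\frac12\mathbb E[F\|\nabla\log F\|^2]$ for smooth positive $F$. It also holds for the law of $\sigma$, which is a $1$-Lipschitz image of the standard Gaussian law. Apply it to the likelihood of each value of $O_t$ and integrate. The score of $O_t$ is the conditional expectation of the full score, so
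$$I(\sigma;O_t)\le\frac12\sum_i\mathbb E\Big(\frac{12}p\psi_i+\rho\sum_{j\ne i}\sigma_j\,\mathbb E[\ell_{ij}\mid O_t,\sigma]\Big)^2 .$$
The terms $\psi_i$ contribute at most $Cn\delta$. Decompose
$$\ell_e=\sum_{r\le t}Z_{r,e}+\Big[\chi_e-\sum_{r\le t}Z_{r,e}+\mathbf 1_{e\in B}(\ell_e-\chi_e)\Big]+\mathbf 1_{e\notin B}(\ell_e-\chi_e),$$
and bound the three contributions separately.

*First term.* By Jensen's inequality we may condition on $(\tau_t,a,\sigma,B)$ instead, and then drop the independent set $B$. The Markov property gives $\mathbb E[Z_r\mid\tau_t,a,\sigma]=\mathbb E[Z_r\mid\tau_r,a,\sigma]$. These are martingale differences in $r$. The contribution is thus at most $C\rho^2\sum_{r\le t}V_r$.

*Second term.* Given $\sigma$, the brackets are centred and independent over $e$. By (6) and (7),
$$\mathbb E[\chi_e^2\mid\sigma]\le C(k/m^2+k\alpha)\le C\log p .$$
Also $|\tilde b_e-b(y_e)|\le2\rho$. Each bracket therefore has variance at most $C(\rho^2k+k\alpha+\beta\log p)\le C\delta$. The contribution is at most $C\rho^2n^2\delta\le Cn\delta$.

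*Third term.* Let $R_i=\rho\sum_j\sigma_j\mathbb E[\mathbf 1_{ij\notin B}(\ell_{ij}-\chi_{ij})\mid O_t,\sigma]$. When $e\notin B$, the values revealed in $O_t$ are among $a_{-e}=(a_{e'})_{e'\ne e}$. Lemma 6 and Jensen's inequality give
$$\sum_i\mathbb E|R_i|\le C\rho kqS .$$
Given $\sigma$, the variables $\mathbf 1_{e\notin B}(\ell_e-\chi_e)$ are independent and centred, with second moments at most $C\log p$ and fourth moments at most $Ck^2$. By Jensen's inequality and (5),
$$\mathbb ER_i^4\le C\rho^4(n^2\log^2p+nk^2)\le C\log^2p .$$
Hölder's inequality and (5) now yield
$$\sum_i\mathbb ER_i^2\le\Big(\sum_i\mathbb E|R_i|\Big)^{2/3}\Big(\sum_i\mathbb ER_i^4\Big)^{1/3}\le Cn\,(p^{-4}\log^4p)^{2/3}\le Cn\delta .\qquad∎$$

**Lemma 3.** *For $1\le t\le q$,*
$$V_t\le C\alpha nm^{-2}\big(I(\sigma;O_{t-1})+n\delta\big)+CS .$$

*Proof.* Write $O=O_{t-1}$. Since $1-P_\emptyset\le\beta$, we may couple its set $B$ with round $t$, independently over pairs, so that $J_{t,e}=\emptyset$ for all $e\notin B$.

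Split $\phi^{\mathrm y}_{t,e}=\phi'_e+\phi''_e$ with $\phi'_e=\mathbb E[\phi^{\mathrm y}_{t,e}\mid B]$, and split $Z_t=Z'+Z''$ accordingly. The centred two-valued variable $\phi'_e$ equals $-\alpha/(1-\alpha)$ off $B$, so its variance is at most $4\alpha^2/\beta$. By independence and (7),
$$\mathbb E\|Z'\sigma\|^2\le Cn^2m^{-2}\alpha^2/\beta\le C\alpha n^2m^{-2}\delta .$$

The matrix $Z''$ vanishes off $B$, so it is a function of $O$ and the patterns of round $t$. Given $O$, these patterns and $M_t$ are jointly independent of $(a,\sigma)$. Therefore
$$\zeta:=\mathbb E[Z''\mid\tau_t,a,\sigma,B]=\mathbb E[Z''\mid O,M_t].$$
With $F=\mathbb E[\zeta^2\mid O]$, Jensen's inequality and the same conditional independence give
$$V_t\le2\,\mathbb E\|Z'\sigma\|^2+2\,\mathbb E\,\sigma^*F\sigma .$$

Given $O$, the patterns are independent, and the entries of $Z''$ are centred and bounded by $2$. Pinsker's inequality and the superadditivity of information for independent variables give
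$$\mathbb E\operatorname{tr}F\le C\sum_eI(J_{t,e};M_t\mid O)\le CS .$$

Next, $F\preceq\mathbb E[(Z'')^2\mid O]$. The latter matrix is diagonal, and its $i$-th entry is at most
$$\frac{2\alpha}\beta\sum_j\mathbf 1_{ij\in B}\,b(y_{ij})^2 .$$
Given $\sigma$, this sum has independent terms in $[0,1]$ and mean at most $C\beta n/m^2$. By (5), $\beta n/m^2\ge c\sqrt n$. Chernoff's bound shows that $\|F\|\le\Lambda:=C\alpha n/m^2$ except with probability $ne^{-c\sqrt n}$.

We always have $\sigma^*F\sigma\le n^2$, so the exceptional event contributes at most $C$. Lemma 7, applied to $F\mathbf 1\{\|F\|\le\Lambda\}$, completes the proof. ∎

### 4.4 End of the proof

Lemmas 2 and 3 give $W_t\le(1+C\alpha/m^2)W_{t-1}+CS/n^2$. By (5),
$$W_q\le(\delta+CqS/n^2)\,e^{Ck/m^2}\le C\delta\,p^{Cc_1}.$$
Choose $c_1$ so that the exponent is at most $1/2$. Then $I(\sigma;\tau_q)\le I(\sigma;O_q)\le Cn/p$.

Let $u$ be associated with the output as in (4), with $u=0$ if the algorithm has not finished. It is a function of $\tau_q$, and $\|u\|\le1$. Lemma 7 with $F=uu^*$ gives $\mathbb E\langle u,\sigma\rangle^2\le Cn/p$. By (4) and Markov's inequality,
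$$\mathbb P(\mathcal G\text{ and }\operatorname{err}\le\varepsilon)\le C/p+C/d^2\le C/p .$$
Average over the seed. Since $\mathbb P(\mathcal G)\ge1/2$, some instance in $\mathcal G$ has success probability at most $C/p$. ∎

## 5 Implementation

Algorithm (2) stores $w_{t-1}$ and an accumulator for $\widehat A_tw_{t-1}$. It uses $O(1)$ arithmetic operations per sample and $O(d)$ more per round.

To count bits, take $K=O(1/\varepsilon)$ and compare the exact run with a rounded run that uses the same samples, weights and shifts. We always have $\|z_tI+\widehat A_t\|\le31+6d^2$, and the stored numbers are $O(d^2)$. Moreover $\|u_t\|\ge|z_t+w_{t-1}^*\widehat A_tw_{t-1}|$, and $z_t$ has a bounded density. So all the exact vectors $u_t$ have norm at least $\sqrt{\varepsilon/N}$, except with probability $C\varepsilon$.

When they do, each round multiplies the distance between the two runs by at most $Cd^2\sqrt{N/\varepsilon}$. It also adds a rounding error of at most $\operatorname{poly}(d,N,1/\varepsilon)$ times the mesh. Thus $O(N\log(dN/\varepsilon))$ bits per number change the expected error by $O(\varepsilon)$.

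*Proof of Corollary 3.* In the stated range, $N=O(\varepsilon^{-1}\log d)$ and $\log(1/\varepsilon)=O(\log d)$. The rounded algorithm, run with a small constant multiple of $\varepsilon$, uses $O(d\varepsilon^{-1}\log^2d)$ bits. Theorem 1 gives both upper bounds.

Conversely, expected error $\varepsilon$ implies error at most $2\varepsilon$ with probability at least $1/2$. Apply Theorem 2 with $2\varepsilon$ and $p'=\min(p,d^{\vartheta/8})$. Every $p'$-admissible pair is $p$-admissible, and $\log p'\ge\frac\vartheta4\log p$. An algorithm without a starting vector is one that ignores $w_0$, and for it we take $p'=d^{\vartheta/8}$. ∎

## A Technical lemmæ

In Lemmas 4 and 5, $w\in\mathbb C^d$ is a fixed unit vector and $u=(zI+\widehat A)w$ is one step of (2) with $D=Kd^2$ samples. Let $\Psi(x)=\mathbb E\log|x+\omega|$. This function is smooth and subharmonic on $\mathbb C$, and it equals $\log|x|$ for $|x|\ge1$. In particular it is bounded below, and its derivatives of orders one to four are bounded.

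**Lemma 4.** *If $v$ is a real unit eigenvector with eigenvalue $s$ and $v^*w\neq0$, then*
$$\mathbb E\log\Big|\frac{v^*u}{v^*w}\Big|\ge\log(30+s)-\frac CK .$$

The constant does not depend on $|v^*w|$, which is why $p$ enters Theorem 1 only through its logarithm.

*Proof.* Let $c_{ij}=(e_i^*v)A_{ij}(e_j^*w)/v^*w$, so that $\sum c_{ij}=s$. The i.i.d. variables $Y_r=\xi_rc_{i_rj_r}/K$ have mean $\mu=s/D$. Put $X_r=Y_r-\mu$ and $X=\sum_{r\le D}X_r$. The expectation to be bounded is $\mathbb E\Psi(30+s+X)$.

Set $\varsigma^2=D\,\mathbb E|Y_1|^2=\frac{12}K\sum|c_{ij}|^2$. Then
$$D\,\mathbb E|X_1|^4\le\frac C{K^3}\sum|c_{ij}|^4\le\frac{C\varsigma^4}K. \tag{9}$$

Suppose first that $\varsigma\ge\varsigma_0$, a large absolute constant. Then $\mathbb E|X|^2=\varsigma^2-s^2/D\ge\varsigma^2/2$, and $\mathbb E|X|^4\le C\varsigma^4$ by (9). The Paley–Zygmund inequality gives $\mathbb P(|X|\ge\varsigma/2)\ge c$. For $\varsigma_0$ large enough,
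$$\mathbb E\Psi(30+s+X)\ge c\log(\varsigma/2-31)-C\ge\log31 .$$

Now suppose that $\varsigma\le\varsigma_0$. By (1),
$$\mathbb EX_1=0,\quad\mathbb EX_1^2=-\mu^2,\quad\mathbb EX_1^3=2\mu^3,\quad\mathbb EX_1|X_1|^2=2\mu^3-2\mu\,\mathbb E|Y_1|^2 .$$
All of these are $O(D^{-2})$. Let $X_r'$ be $X_r$ multiplied by an independent uniform phase, and let $X'=\sum_r X'_r$. The mixed moments of $(X_r,\overline{X_r})$ and $(X'_r,\overline{X'_r})$ of order at most three differ by $O(D^{-2})$.

Replace the summands one at a time, as in Lindeberg's method, and expand $\Psi$ to third order. With (9), this gives
$$|\mathbb E\Psi(30+s+X)-\mathbb E\Psi(30+s+X')|\le CD\,(D^{-2}+\mathbb E|X_1|^4)\le C/K .$$
The law of $X'$ is rotation invariant. By subharmonicity, $\mathbb E\Psi(30+s+X')\ge\Psi(30+s)=\log(30+s)$. ∎

**Lemma 5.** *Let $\Gamma(u)=\log\|u\|-u^*\log(30I+A)u/\|u\|^2$. Then $\mathbb E\,\Gamma(u)\le C/K$.*

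*Proof.* Write $u=u^0+u^1$ with $u^0=(zI+A)w$, so that $28\le\|u^0\|\le32$. The vector $u^1$ is centred and independent of $z$. The columns of $A$ have norm at most $1$, so
$$\mathbb E\|u^1\|^2\le\frac{12}K\sum_{i,j}A_{ij}^2|e_j^*w|^2\le\frac{12}K .$$
We have $\Gamma(u)\le\Gamma(u^0)+\mathrm d\Gamma(u^0)u^1+C\|u^1\|^2$. This follows from Taylor's formula when $\|u^1\|\le1$, and from $\Gamma(u)\le\log(32+\|u^1\|)$ otherwise. It remains to show that $\mathbb E\,\Gamma(u^0)\le0$.

Put $\mu_j=|v_j^*w|^2$, $R=\sum\mu_js_j$, $t_j=s_j-R$ and $\upsilon=\sum\mu_jt_j^2$. As $\|u^0\|^2=|z+R|^2+\upsilon$,
$$\mathbb E\log\|u^0\|\le\log(30+R)+\frac{\upsilon}{2\cdot28^2}.$$
Let $\mu'_j=\mu_j|z+s_j|^2/\|u^0\|^2$. We have $|z+s_j|^2=|z+R|^2+t_j(2\operatorname{Re}z+R+s_j)$ and $|z+s_j|\le32$. Hence
$$\sum\mu'_jt_j\ge\frac{56}{32^2}\,\upsilon,\qquad\sum\mu'_jt_j^2\le\frac{64}{49}\,\upsilon .$$
Finally, $\log(30+s_j)\ge\log(30+R)+t_j/(30+R)-t_j^2/(2\cdot29^2)$. Averaging this against $\mu'$ gives
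$$\mathbb E\,\Gamma(u^0)\le\upsilon\Big(\frac1{2\cdot28^2}+\frac{32}{49\cdot29^2}-\frac{56}{31\cdot32^2}\Big)\le0 .\qquad∎$$

The last two lemmæ use the notation of Section 4.

**Lemma 6.** *For $t\le q$ and $\chi_e$ as in (8),*
$$\sum_e\mathbb E\,\big|\mathbb E[\ell_e-\chi_e\mid\tau_t,\sigma,a_{-e}]\big|\le CkqS .$$

*Proof.* Fix $e,\sigma,h,a_{-e}$ and, for now, $a_e$. For a sequence $\tau=(M_1,\dots,M_t)$, let $\kappa_r^J$ be the probability of its $r$-th transition given $J_{r,e}=J$. Then $\kappa_r^\emptyset$ does not depend on $a_e$, while $\kappa_r^{\mathrm x}$ depends on it only through $x_e$, and $\kappa_r^{\mathrm y}$ only through $y_e$. Put
$$\kappa_r=\sum_JP_J\kappa_r^J,\qquad\mathsf P(\tau)=\prod_r\kappa_r,\qquad\mathsf Q(\tau)=\prod_r\kappa_r^\emptyset .$$
Thus $\mathsf P$ is the true law of $\tau$, and $\mathsf Q$ is its law when $e$ is never seen. Note that $\kappa_r^\emptyset\le2\kappa_r$, so we may restrict attention to $\mathsf P(\tau)>0$.

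By the Markov property, the law of $J_{r,e}$ given $\tau$ is $P'_{r,J}=P_J\kappa_r^J/\kappa_r$. Define
$$H_r=\sum_J\Big(\sqrt{P'_{r,J}}-\sqrt{P_J}\Big)^2,\quad\Delta_r=\sum_J|P'_{r,J}-P_J|,\quad H=\sum_rH_r,\quad\Delta=\sum_r\Delta_r .$$
The nonempty patterns have total prior mass at most $2\alpha$. Therefore $\Delta_r\le2\sum_{J\ne\emptyset}|P'_{r,J}-P_J|\le C(\sqrt{\alpha H_r}+H_r)$, and by the Cauchy–Schwarz inequality
$$\Delta\le C(\sqrt{kH}+H). \tag{10}$$

For $J\ne\emptyset$, let $\bar\phi_r^J$ be the mean of $\phi^J_{r,e}$ under $P'_r$. Then
$$|\bar\phi^J_r|\le\Delta_r,\qquad|\kappa_r^\emptyset/\kappa_r-1|\le2\Delta_r. \tag{11}$$
When $\mathsf Q(\tau)>0$, put $u_r^J=P_J(\kappa_r^J/\kappa_r^\emptyset-1)$, so that
$$\frac{\kappa_r}{\kappa_r^\emptyset}=1+\sum_{J\ne\emptyset}u_r^J,\qquad\bar\phi_r^J=u_r^J\,\frac{\kappa_r^\emptyset}{\kappa_r}. \tag{12}$$
Let $U^J$ be $\sum_ru_r^J$ clipped to $[-1,1]$, with $U^J=0$ if $\mathsf Q(\tau)=0$. Then $U^{\mathrm x}$ depends on $a_e$ only through $x_e$, and $U^{\mathrm y}$ only through $y_e$. We claim that
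$$\sum_\tau\Big|\mathsf P-\mathsf Q\Big(1+\sum_{J\neq\emptyset}U^J\Big)\Big|+\sum_{J\ne\emptyset}\sum_\tau\Big|\mathsf P\sum_r\bar\phi_r^J-\mathsf Q\,U^J\Big|\le Ck\,\mathbb E_{\mathsf P}H. \tag{13}$$

Call $\tau$ *good* if $kH\le c_0$. By (10), we can choose the absolute constant $c_0$ so that $\Delta\le C\sqrt{kH}\le1/20$ for good $\tau$. Then (11) and (12) give $|u_r^J|\le2\Delta_r$, so no clipping occurs. They also give
$$\mathsf Q\le2\mathsf P,\qquad\frac{\mathsf P}{\mathsf Q}=1+\sum_{J\ne\emptyset}U^J+O(\Delta^2),\qquad\sum_r\bar\phi_r^J=U^J+O(\Delta^2),\qquad U^J=O(\Delta).$$
A good $\tau$ thus contributes at most $CkH\,\mathsf P(\tau)$ to (13).

For the other, *bad*, sequences, (10) gives $1+\Delta\le CkH$. This bounds the terms containing $\mathsf P$. The terms containing $\mathsf Q$ sum to at most $C\,\mathsf Q(\text{bad})$.

Stop a bad sequence at the first $r$ with $k(H_1+\dots+H_r)>c_0$. The ratio $\mathsf Q/\mathsf P$ of its prefix is at most $2$ before step $r$, and hence at most $4$ after it. Summing over the stopped prefixes yields
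$$\mathsf Q(\text{bad})\le4\,\mathsf P(\text{bad})\le Ck\,\mathbb E_{\mathsf P}H .$$
This proves (13).

Now let $\mathbb E_{a_e}$ average over $a_e$ given $\sigma$. Conditionally on $(\sigma,h,a_{-e})$, the term indexed by $e$ in the statement equals
$$\sum_\tau\Big|\mathbb E_{a_e}\Big[\mathsf P(\tau)\Big(\ell_e-\tilde b_e\sum_r\bar\phi_r^{\mathrm y}-\ell_e\sum_r\bar\phi_r^{\mathrm{xy}}\Big)\Big]\Big| .$$
By (13), up to a total error $Ck\,\mathbb E_{a_e}\mathbb E_{\mathsf P}H$, the inner expectation can be replaced by
$$\mathsf Q(\tau)\,\mathbb E_{a_e}\big[\ell_e(1+U^{\mathrm x})+(\ell_e-\tilde b_e)U^{\mathrm y}\big].$$
This is zero by (6).

Finally, $H_r\le\mathrm{KL}(P'_r\|P)$, so $\mathbb EH_r\le I(J_{r,e};M_r\mid\tau_{r-1},a,\sigma)$. The patterns are independent, so these informations sum over $e$ to at most the entropy of $M_r$, which is at most $2S$. Summing over $r\le q$ gives the result. ∎

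**Lemma 7.** *Let $F$ be a function of an observation $O$, with $0\preceq F\preceq\Lambda I$. Then*
$$\mathbb E\,\sigma^*F\sigma\le4\Lambda\,I(\sigma;O)+2\,\mathbb E\operatorname{tr}F .$$

*Proof.* Fix $O$ and put $Q=F/(2\Lambda)$. Let $\sigma'$ follow the prior and let $g$ be an independent standard Gaussian vector. Since $\mathbb Ee^{\langle x,\sigma'\rangle}\le e^{\|x\|^2/2}$,
$$\mathbb Ee^{\sigma'^*Q\sigma'/2}=\mathbb Ee^{\langle Q^{1/2}g,\sigma'\rangle}\le\det(I-Q)^{-1/2}\le e^{\operatorname{tr}Q}.$$
The variational formula for relative entropy gives
$$\tfrac12\,\mathbb E[\sigma^*Q\sigma\mid O]\le\mathrm{KL}(\mathbb P_{\sigma\mid O}\|\mathbb P_\sigma)+\operatorname{tr}Q .$$
Multiply by $4\Lambda$ and average over $O$. ∎
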